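# Age of Gossip with Few Views of a Source: The Number of Sensing Nodes Needed in Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes of a Poisson gossip network must sense a source when the total sensing rate is fixed and the sensing nodes may be chosen freely. Call one plus the average version age of information (AoI) of a node its *shifted age*. Khojastepour, Mortaheb and Ulukus showed that $O(\sqrt n)$ sensing nodes retain the $O(\sqrt n)$ age of an $n$-node ring. We extend this to every reciprocal network, meaning that each link has the same rate in both directions, and we find the optimal constant. For any sensing rates and any $r\ge1$, the same total rate can be placed on at most $C_\varepsilon r$ nodes so that every shifted age that was at most $r$ grows by a factor of at most $2+\varepsilon$. The constant $C_\varepsilon$ is large but depends only on $\varepsilon$. We also show that $6r$ nodes with equal rates keep these shifted ages at most $15r$. Both the linear dependence on $r$ and the factor $2$ are optimal: for large $r$, some reciprocal networks need $\Omega_\varepsilon(r\log n)$ sensing nodes to achieve the factor $2-\varepsilon$. Conversely, $O(\varepsilon^{-3}r\log n)$ sensing nodes achieve the factor $1+\varepsilon$ on every network, reciprocal or not.

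## I. Introduction

Suppose that a large group of devices must track a changing physical quantity. All of them can exchange packets, but sensors are expensive and only a few devices can carry one. The designer wants to know how many sensors keep the group nearly as well informed as it would be with a sensor on every device. The age of information [1] measures how stale the knowledge of a device is, and the version age counts the updates that the device has missed.

Yates [2] derived a recursion for the average version age in gossip networks and showed that it is $\Theta(\log n)$ on the fully connected network. The $O(\sqrt n)$ bound for the ring was proved in [3], and grids and generalized rings were treated in [4]. Maranzatto and Michelen [5] expressed the age through first passage percolation and found its order on all bounded-degree graphs. See [6] for a survey. In these scaling results, the source updates all $n$ nodes directly.

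Khojastepour, Mortaheb and Ulukus [7] introduced the multiple-view model, in which a subset of the nodes samples the source. They extended the recursion to this model and showed that $O(\sqrt n)$ sensing nodes, with gaps of length $O(\sqrt n)$, give age $O(\sqrt n)$ on the line and the ring. Their argument uses the one-dimensional structure and gives only the order of the age. Mitra and Ulukus [8] optimize the split of the source rate on irregular networks by learning. We know of no earlier bound on the number of sensing nodes needed in a general network.

In this paper, we show that the agreement between the two $\sqrt n$'s in [7] is a general law: in a reciprocal network, the number of sensing nodes needed is at most proportional to the age itself. Let $a_i$ be one plus the average version AoI of node $i$ under arbitrary given sensing rates. We redistribute the same total rate and require that every $a_i\le r$ grow by at most a given factor.

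1. On reciprocal networks, $C_\varepsilon r$ sensing nodes achieve the factor $2+\varepsilon$, whatever the size and topology (Theorem 1). The ring shows that order $r$ is necessary.
2. On all networks, $O(\varepsilon^{-3}r\log n)$ sensing nodes achieve the factor $1+\varepsilon$. On reciprocal networks, the logarithm can be dropped if only a weighted average of these ages is to be preserved (Theorem 2).
3. For large $r$, there are arbitrarily large reciprocal networks on which the factor $2-\varepsilon$ requires $\Omega_\varepsilon(r\log n)$ sensing nodes (Theorem 3).

Thus the worst-case number of sensing nodes in reciprocal networks changes from order $r\log n$ to order $r$ at the factor $2$.

A factor $2$ is familiar for *deterministic* metrics, from density nets [9], fair $k$-center [10], and the ball-growing algorithms of proportional clustering [11], [12]. Our repair step adapts that ball-growing idea, and the function $H_i$ below is the one that defines the Mettu–Plaxton radius [13]. In gossip, however, the metric is random, and the sensing nodes and their rates must be fixed before it is drawn. The main new ingredient, Proposition 3, shows that one set of rates fits most realizations. Its proof builds on the martingale method of Aldous [14] for growth processes.

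Section II gives the model. Sections III-A to III-C develop the tools, and Section III-D proves the main theorem. Section III-E treats general networks. Sections III-F and III-G give applications and lower bounds.

## II. Preliminaries

The nodes form the set $\mathcal N=[n]$, with $n\ge2$. Node $x$ sends its current version to node $y$ at the times of a Poisson process of rate $\lambda_{xy}$, and $y$ keeps the newer version. The network is *reciprocal* if $\lambda_{xy}=\lambda_{yx}$ for all $x\ne y$. Node $j$ samples the source at rate $\mu_j\ge0$, written $\lambda_{jj}$ in [7], and each sample is a new version. All these processes are independent.

Node $j$ is a *sensing node* if $\mu_j>0$. We choose the time unit so that the total sensing rate is $1$. A *sensing vector* is therefore a probability vector on $\mathcal N$. Link rates are never changed.

The version AoI of a set $S$ is the number of versions by which its freshest node lags the newest sample in the network. Let $v_S(\mu)$ be its limiting average, and call $a_S(\mu)=v_S(\mu)+1$ the *shifted age*. Write $\mu(S)=\sum_{j\in S}\mu_j$ and $\lambda(x,S)=\sum_{y\in S}\lambda_{xy}$. Adding $1$ to both sides of [7, Prop. 1] gives

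$$a_S(\mu)=\frac{1+\sum_{x\notin S}\lambda(x,S)\,a_{S\cup\{x\}}(\mu)}{\mu(S)+\sum_{x\notin S}\lambda(x,S)},\tag{1}$$

where the value is $\infty$ if the denominator vanishes.

For the given vector $\mu$, we write $a_i=a_{\{i\}}(\mu)\ge1$ and

$$V(r)=\{i: a_i\le r\},\qquad r\ge1 .$$

Taking $r=\max_i a_i$ covers the whole network. Statements about $V(r)$ are vacuous when it is empty, so we assume that it is not. A new sensing vector $\nu$ may use any nodes, including nodes with $\mu_j=0$.

## III. Main Result

### A. Percolation Form of the Average AoI

We first put the duality of [5] in multiple-view form. Give each link $(x,y)$ an independent exponential length of rate $\lambda_{xy}$. Let $T(j,S)$ be the length of a shortest directed path from $j$ to $S$, or $\infty$ if there is none. Let $B(S,t)=\{j:T(j,S)\le t\}$. By memorylessness, $B(S,\cdot)$ is a Markov chain that, in state $S'$, adds $x\notin S'$ at rate $\lambda(x,S')$. We call it the *growth chain*.

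In a reciprocal network, we give the two directions of a link the same length. This does not change the law of the growth chain, which uses a link only from the end that it reaches first. It makes $T$ a symmetric random distance.

Let $E_j$ be exponential of rate $\mu_j$, independent of each other and of the lengths, and put

$$A_S(\mu)=\min_j\{E_j+T(j,S)\}.$$

This is the lifetime of the growth chain when it is killed at rate $\mu(S')$ in state $S'$. Conditioning on the first transition shows that $\mathbb E A_S(\mu)$ satisfies (1). Downward induction on $|S|$ gives the following.

**Proposition 1.** *In every network, $a_S(\mu)=\mathbb E A_S(\mu)$.*

We record four consequences of this description.

*Conditional law.* Given the lengths,

$$\mathbb P(A_i(\mu)>t\mid T)=e^{-H_i^\mu(t)},\qquad H_i^\mu(t)=\sum_j\mu_j\,(t-T(j,i))^+.\tag{2}$$

The function $H_i^\mu$ is convex and vanishes at $0$, so $H_i^\mu(\gamma t)\le\gamma H_i^\mu(t)$ for $0\le\gamma\le1$.

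*Two upper bounds.* For a set $J$, use either the node of $J$ nearest to $i$ or the node of $J$ with the smallest $E_j$. This gives

$$a_i(\mu)\le\mathbb E\min_{j\in J}T(j,i)+\max_{j\in J}\frac1{\mu_j},\tag{3}$$

$$a_i(\mu)\le\max_{j\in J}\mathbb E\,T(j,i)+\frac1{\mu(J)}.\tag{4}$$

*Restarting.* Let $X$ be $A_i(\mu)$, or the time at which $B(i,\cdot)$ meets a fixed set. At any time, the chain continues from a superset of $\{i\}$. Hence $\mathbb P(X>s+t)\le\mathbb P(X>s)\mathbb P(X>t)$. Summing over intervals of length $R$, and using $\mathbb P(X>R)\le\mathbb E\min\{X,R\}/R$, we obtain

$$\mathbb EX\le\frac{\mathbb E\min\{X,R\}}{\mathbb P(X\le R)},\qquad\text{and}\qquad \mathbb EX\le\frac y{1-y/R}\ \text{ if }\ \mathbb E\min\{X,R\}\le y<R.\tag{5}$$

*Inserting a set.* Fix $S$, $U$ and $t$. Given $B(S,\cdot)$ up to time $t$, with $B(S,t)=S'$,

$$\big(\min\{(T(j,S)-t)^+,\,T(j,U)\}\big)_{j}\ \text{ has the law of }\ \big(T(j,S'\cup U)\big)_j.\tag{6}$$

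Indeed, the residual lengths of the links entering $S'$ are again independent exponentials, and the links outside $S'$ have not been examined. The minimum in (6) is the distance from $j$ to $S'\cup U$ under these lengths, since a path may be stopped when it first reaches $S'\cup U$.

### B. Sensing with Equal Rates

Let the network be reciprocal. We look for a small set that is close to every node of $V(r)$. Put $R=3r$ and

$$g(U)=\sum_j\mu_j\,\mathbb E\min\{T(j,U),R\},\qquad g(\emptyset)=3r.$$

Starting from $U=\emptyset$, add nodes one at a time as long as some node lowers $g$ by more than $1/2$. We end with $|U|\le6r$ and, for every $i$,

$$\mathbb E\sum_j\mu_j\big(\min\{T(j,U),R\}-T(j,i)\big)^+\le\tfrac12 .$$

Fix $i\in V(r)$ and let $Y=\min\{T(i,U)/2,R\}$. If $T(j,i)\le Y$, the triangle inequality gives $T(j,U)\ge Y$. The last display therefore implies $\mathbb EH_i^\mu(Y)\le1/2$. By (2) and convexity,

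$$\mathbb E(Y-A_i(\mu))^+\le\mathbb E\int_0^YH_i^\mu(t)\,dt\le\frac R2\,\mathbb EH_i^\mu(Y)\le\frac{3r}4 .$$

Thus $\mathbb E\min\{T(i,U),6r\}=2\,\mathbb EY\le7r/2$, and (5) gives $\mathbb ET(i,U)\le 42r/5$. Together with (3), this proves the following.

**Proposition 2.** *In a reciprocal network, there is a set $U$ with $|U|\le6r$ such that $\mathbb ET(i,U)\le9r$ for all $i\in V(r)$. The uniform sensing vector $\nu$ on $U$ has $a_i(\nu)\le15r$ for all $i\in V(r)$.*

### C. Balancing the Load of the Sensing Nodes

To approach the factor $2$, we move the sensing rate of each node to an almost nearest node of a small set. The nearest node is random, while the new rates must be deterministic. We now bound the loss from this mismatch.

Let $\sigma$ be a nonnegative vector on $\mathcal N$ with total mass $m$, and put

$$h(S)=\sum_j\sigma_j\,\mathbb ET(j,S).$$

Sums are over nodes with $\sigma_j>0$. Let $U$ be a nonempty set with $h(U)<\infty$, and let $\theta>0$ satisfy

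$$h(U)-h(U\cup\{x\})=\sum_j\sigma_j\,\mathbb E\big(T(j,U)-T(j,x)\big)^+\le\theta\quad\text{for all }x.\tag{7}$$

Give $u\in U$ the *capacity* $c_u=\sum_j\sigma_j\,\mathbb P(u\text{ is the node of }U\text{ nearest to }j)$, so that $c(U)=m$.

Fix $\beta>0$. In each realization of the lengths, assign as much of $\sigma$ as possible to $U$, fractionally and within the capacities. Mass at $j$ may go to $u$ only if $T(j,u)\le T(j,U)+\beta$. By the max-flow min-cut theorem, the unassigned mass is

$$D=\max_{W\subseteq U}\big[c(W)-\sigma(N(W))\big],\qquad N(W)=\{j:T(j,W)\le T(j,U)+\beta\}.$$

We bound each term of this maximum by giving $W$ a head start of $\beta$.

*The growth rate.* Put $\varphi(S)=h(S\cup U)$ and $\Delta_x(S)=\varphi(S)-\varphi(S\cup\{x\})$. Since $T(j,S\cup U)\le T(j,U)$, (7) gives $0\le\Delta_x(S)\le\theta$. Under the growth chain, $\varphi$ decreases at the mean rate

$$\kappa(S)=\sum_{x\notin S}\lambda(x,S)\Delta_x(S).$$

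By (6),

$$\varphi(S)-\mathbb E\varphi(B(S,t))=\sum_j\sigma_j\,\mathbb E\Big[\min\{T(j,S),T(j,U)\}-\min\{(T(j,S)-t)^+,T(j,U)\}\Big].$$

The bracket lies in $[0,t]$. For all small $t$, it equals $t$ if $0<T(j,S)\le T(j,U)$, and it equals $0$ otherwise. Dividing by $t$ and letting $t\downarrow0$ gives

$$\kappa(S)=\sum_{j\notin S}\sigma_j\,\mathbb P\big(T(j,S)\le T(j,U)\big).$$

In particular,

$$\kappa(S)\ge c(W)-\sigma(S)\ \text{ if }S\supseteq W,\qquad \kappa(S)=m-\sigma(S)\ \text{ if }S\supseteq U.\tag{8}$$

*The head start.* Fix $W\subseteq U$. Let $t_j=\min\{T(j,W),T(j,U)+\beta\}$ and $S_t=\{j:t_j\le t\}$. By (6), $S_t$ is the growth chain started from $W$, with $U$ inserted at time $\beta$. Put

$$Z_W=\int_0^\infty\kappa(S_t)\,dt,\qquad f=\sum_j\sigma_jT(j,U).$$

Apply the first part of (8) before time $\beta$ and the second part afterwards. Since $\int_0^\infty(m-\sigma(S_t))\,dt=\sum_j\sigma_jt_j$, we get

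$$Z_W\ge\beta\,(c(W)-m)+\sum_j\sigma_jt_j\ge f+\beta\big[c(W)-\sigma(N(W))\big].$$

The second inequality holds because $t_j\ge T(j,U)$ for all $j$, and $t_j=T(j,U)+\beta$ for $j\notin N(W)$. As $\mathbb Ef=h(U)$, it follows that

$$\beta\,\mathbb ED\le\mathbb E\max_WZ_W-h(U).\tag{9}$$

*Concentration.* The process $\varphi(S_t)$ starts at $h(U)$, ends at $0$, and is not changed by the insertion of $U$. Its jumps have size at most $\theta$. For $\zeta>0$ and $y\in[0,1]$, convexity gives $e^{-\zeta y}-1\le-y(1-e^{-\zeta})$. Hence

$$\exp\Big(\frac\zeta\theta\big(\varphi(S_t)-h(U)\big)+\frac{1-e^{-\zeta}}\theta\int_0^t\kappa(S_s)\,ds\Big)$$

has nonpositive drift, so it is a supermartingale starting at $1$. Fatou's lemma gives

$$\mathbb E\exp\big((1-e^{-\zeta})Z_W/\theta\big)\le e^{\zeta h(U)/\theta}.$$

Sum this over the $2^{|U|}$ sets $W$, apply Jensen's inequality, and use $1-e^{-\zeta}\ge\zeta/(1+\zeta)$. The result is

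$$\mathbb E\max_WZ_W\le(1+\zeta)\big(h(U)+\theta|U|/\zeta\big).$$

Minimizing over $\zeta$ and using (9), we arrive at the following.

**Proposition 3.** *Under (7), the unassigned mass satisfies*

$$\beta\,\mathbb ED\le2\sqrt{h(U)\,\theta|U|}+\theta|U|.$$

### D. Reciprocal Networks

Let the network be reciprocal, and fix $\varepsilon\in(0,1)$ and $r\ge1$. We construct a sensing vector $\nu$ with $O_\varepsilon(r)$ sensing nodes such that $a_i(\nu)\le(2+\varepsilon)a_i$ on $V(r)$. Set

$$\alpha=\frac\varepsilon{15},\qquad\eta=\frac{\alpha^4}2,\qquad M=\frac2{\alpha\eta},\qquad\xi=\frac{\alpha^4\eta^4}{36},\qquad K=\lceil\log_2r\rceil .$$

Cut $[0,1)$ into intervals of lengths $\mu_j$, and let $j(z)$ be the node whose interval contains the point $z$. *Mass* means Lebesgue measure.

We will choose deterministic capacities $c_u$. In each realization of the lengths, we will assign some points $z$ to nodes $u(z)$, with mass at most $c_u$ going to $u$. Let $d(z)=T(j(z),u(z))$, with $d(z)=\infty$ if $z$ is unassigned. Call $z$ *bad for $i$* if

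$$T(i,j(z))\le a_i/\alpha\qquad\text{and}\qquad d(z)>T(i,j(z))+3\alpha a_i.\tag{10}$$

The goal is to leave little bad mass for every $i\in V(r)$. All choices can be made measurably in the lengths, by taking lexicographically first maximum flows and leftmost subsets of a prescribed mass.

**Step 1: Scales.** For $0\le k\le K$, define the events

$$F_{j,k}=\{T(j,V(2^k))\le2^k/\alpha\},$$

which increase with $k$. The *class* $k(j)$ of node $j$ is the least $k$ with $\mathbb P(F_{j,k})\ge\eta$, or $K+1$ if there is none. Call $j$ *early* if $k(j)\ge1$ and $F_{j,k(j)-1}$ occurs. Each node is early with probability less than $\eta$.

Let $i\in V(r)$, and let $k\le K$ be the least index with $a_i\le2^k$. Then $2^k\le2a_i$, and $T(i,j)\le a_i/\alpha$ implies $F_{j,k}$. Therefore

$$T(i,j)\le a_i/\alpha\ \text{ and $j$ not early}\quad\Longrightarrow\quad k(j)\le K\ \text{ and }\ 2^{k(j)}\le2a_i.\tag{11}$$

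**Step 2: The main assignment.** For each $k\le K$, let $\sigma^k$ be the restriction of $\mu$ to class $k$. Let $m_k$ be its mass, and let $h_k$ be the function $h$ of Section III-C for $\sigma^k$. We skip classes with $m_k=0$.

Let $U_k^0$ be the set given by Proposition 2 for $V(2^k)$. For $j$ in class $k$, (5) gives $\mathbb ET(j,V(2^k))\le2^k/(\alpha\eta)$. Restart the growth chain of $j$ when it meets $V(2^k)$. This gives

$$\mathbb ET(j,U_k^0)\le2^k/(\alpha\eta)+9\cdot2^k\le M2^k,$$

so $h_k(U^0_k)\le M2^km_k$.

We enlarge $U_k^0$ by a pigeonhole argument of the kind used for strong regularity lemmas [15]. Put $q_0=6\cdot2^k$. For $q=q_0,q_0+1,\dots$, add a node if it lowers $h_k$ by more than $\xi M2^km_k/q$, and stop if there is no such node. The sum of $1/q$ over $q_0\le q\le q_0e^{1/\xi}$ is at least $1/\xi$, and $h_k\ge0$. Hence we stop at some $q_k\le q_0e^{1/\xi}$. The resulting set $U_k$ has $|U_k|\le q_k$ and satisfies (7) with

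$$\theta_k=\xi M2^km_k/q_k .$$

Note that $\sum_k\theta_k\le\xi M/6\le\eta$.

Apply Proposition 3 to $\sigma^k$ and $U_k$ with $\beta=\alpha2^k$. The unassigned mass of class $k$ has mean at most

$$(2\sqrt\xi+\xi)Mm_k/\alpha\le3\sqrt\xi\,Mm_k/\alpha=\eta\,m_k .$$

Use these assignments for all classes $k\le K$, adding capacities when a node belongs to several sets $U_k$. Class $K+1$ is left unassigned. The total capacity so far is at most $1$.

Call $z$ *exceptional* if $j(z)$ is early, or if $k(j(z))\le K$ and $z$ is unassigned at this point. The exceptional set has mean mass at most $2\eta$.

Suppose that a non-exceptional point $z$, with $j=j(z)$, is bad for $i\in V(r)$. By (11), $k=k(j)\le K$ and

$$d(z)\le T(j,U_k)+\alpha2^k\le T(j,U_k)+2\alpha a_i .$$

Then (10) gives $T(j,U_k)-T(j,i)>\alpha a_i$. By (7) with $x=i$ and Markov's inequality,

$$\mathbb E\big[\text{mass of non-exceptional points bad for }i\big]\le\sum_k\frac{\theta_k}{\alpha a_i}\le\frac\eta{\alpha a_i}.\tag{12}$$

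**Step 3: Repair.** Process the nodes $i\in V(r)$ in nondecreasing order of $a_i$, and put $\delta_i=\alpha^3/a_i$. Consider the event that the exceptional points currently bad for $i$ have mass at least $\delta_i$. As long as this event has probability more than $\alpha^2$, perform the following *round*:

- Increase $c_i$ by $\delta_i$.
- In every realization in the event, reassign a mass $\delta_i$ of those points to $i$.

Suppose that a point is first reassigned in a round of node $i$. Afterwards $d(z)\le a_i/\alpha$. By (10) and the order of processing, each later reassignment lowers $d(z)$ by more than $3\alpha a_i$. So a point is reassigned at most $1+1/(3\alpha^2)\le\alpha^{-2}$ times.

The total mass reassigned over all rounds thus has mean at most $2\eta/\alpha^2$. A round of node $i$ contributes at least $\alpha^2\delta_i$ to this mean. Hence the added capacity is at most $2\eta/\alpha^4=1$, and there are at most $r/\alpha^3$ rounds.

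Reassignment never increases $d(z)$, so it creates no bad points. At the end, (12) still holds, and for every $i\in V(r)$,

$$\mathbb P\big(\text{exceptional points bad for $i$ have mass}\ge\delta_i\big)\le\alpha^2.\tag{13}$$

**Step 4: Comparing the ages.** The total capacity is at most $2$. Let $\nu$ be $c/2$, with any remaining rate placed on one node. Since $\sum_{k\le K}2^k\le4r$, the number of sensing nodes of $\nu$ is at most

$$24\,r\,e^{1/\xi}+r/\alpha^3+1.$$

Fix $i\in V(r)$. Let $\Pi$ be a unit-rate Poisson process on $[0,1)\times[0,\infty)$, independent of the lengths, and define

$$A=\min_{(z,s)\in\Pi}\{s+T(i,j(z))\},\qquad A'=\min_{(z,s)\in\Pi,\ z\text{ assigned}}\{2s+T(i,u(z))\}.$$

Then $A$ has the law of $A_i(\mu)$. Given the lengths, the times $2s$ with $u(z)=u$ form Poisson processes that are independent for different $u$ and have rates at most $c_u/2\le\nu_u$. So $A_i(\nu)$ is stochastically at most $A'$.

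Let $\mathcal B$ be the event that $\Pi$ has a point $(z,s)$ with $s\le a_i/\alpha$ and $z$ bad for $i$. By (12) and (13),

$$\mathbb P(\mathcal B)\le\alpha^2+\frac{a_i}\alpha\Big(\delta_i+\frac\eta{\alpha a_i}\Big)\le3\alpha^2.$$

Suppose that $\mathcal B$ fails and $A\le a_i/\alpha$. The point $(z,s)$ attaining $A$ is then not bad for $i$, although it satisfies the first condition in (10). Therefore

$$A'\le2s+T(i,j(z))+d(z)\le2A+3\alpha a_i .$$

Put $R=2a_i/\alpha$. If $A>a_i/\alpha$, then $R<2A$. So $\min\{A',R\}\le2A+3\alpha a_i$ whenever $\mathcal B$ fails, and

$$\mathbb E\min\{A_i(\nu),R\}\le(2+3\alpha)a_i+3\alpha^2R=(2+9\alpha)a_i .$$

Since $\alpha\le1/15$, (5) gives

$$a_i(\nu)\le\frac{2+9\alpha}{1-3\alpha/2}\,a_i\le(2+15\alpha)\,a_i .$$

We have proved our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\le\exp(O(\varepsilon^{-20}))$ with the following property. For every reciprocal network, every sensing vector $\mu$ and every $r\ge1$, there is a sensing vector $\nu$ with at most $C_\varepsilon r$ sensing nodes such that*

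$$v_i(\nu)+1\le(2+\varepsilon)\big(v_i(\mu)+1\big)\qquad\text{for every node }i\text{ with }v_i(\mu)+1\le r.$$

We make two remarks. First, each node is compared with its own age, so a node that is much fresher than $r$ stays much fresher. Second, $C_\varepsilon$ is far too large for design purposes. The role of Theorem 1 is to identify the optimal factor, while Proposition 2 gives moderate constants.

Reciprocity cannot be dropped from the theorem, as the next example shows.

**Example 1.** Take $2m$ nodes with no incoming links, each sensing at rate $1/(2m)$. For each $m$-subset of them, add a listener that receives from the members of the subset at rate $1$ and sends nothing. By (4), all listeners lie in $V(3)$. With fewer than $m$ sensing nodes, at least $m+1$ listeners have no sensing neighbor. One of them does not sense either, and its age is infinite. So any finite factor on $V(3)$ requires $m=\Omega(\log n)$ sensing nodes.

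### E. General Networks

An extra factor of $\log n$ in the number of sensing nodes removes both the reciprocity assumption and the factor $2$. We use random sampling, as in the sparse approximation of mixed strategies [16].

Let $\alpha=\varepsilon/6$. For $R>0$ and an integer $p\ge1$, put $q=\lceil pR/\alpha\rceil$. Draw $q$ nodes independently from $\mu$, and let $\hat\nu$ give rate $1/q$ to each draw. For any function $g:\mathcal N\to[0,pR]$, the inequality $1-e^{-x}\ge x/(1+x)$ gives

$$\mathbb E\,e^{-\sum_j\hat\nu_jg_j}=\Big(\sum_j\mu_je^{-g_j/q}\Big)^q\le\exp\Big(-\frac1{1+\alpha}\sum_j\mu_jg_j\Big).\tag{14}$$

Let

$$Y_i=\mathbb E[\min\{A_i(\hat\nu),R\}\mid\hat\nu]=\int_0^R\mathbb E\big[e^{-H_i^{\hat\nu}(t)}\mid\hat\nu\big]\,dt.$$

Write $Y_i^p$ as a $p$-fold integral over $t_1,\dots,t_p$, using independent copies $T^1,\dots,T^p$ of the distances. Apply (14) with $g_j=\sum_l(t_l-T^l(j,i))^+$. Since $H_i^\mu(t)/(1+\alpha)\ge H_i^\mu(t/(1+\alpha))$, we obtain

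$$\mathbb EY_i^p\le\Big(\int_0^\infty\mathbb E\,e^{-H_i^\mu(t)/(1+\alpha)}dt\Big)^p\le\big((1+\alpha)a_i\big)^p.\tag{15}$$

*All nodes.* Take $R=r/\alpha$ and $p=\lceil\alpha^{-1}\ln n\rceil$. By (15), $\sum_{i\in V(r)}(Y_i/a_i)^p$ has mean at most $n(1+\alpha)^p$. So some outcome $\hat\nu$ has $Y_i\le e^{2\alpha}a_i$ for all $i\in V(r)$. By (5), these nodes satisfy

$$a_i(\hat\nu)\le\frac{e^{2\alpha}}{1-\alpha e^{2\alpha}}\,a_i\le(1+6\alpha)a_i .$$

*Weighted averages.* Now let the network be reciprocal, and take $R=15r/\alpha^2$ and $p=1$. Let $\nu$ be $(1-\alpha)\hat\nu$ plus a total rate $\alpha$ spread uniformly over the set of Proposition 2. For $i\in V(r)$ and every outcome $\hat\nu$, (3) gives

$$a_i(\nu)\le9r+6r/\alpha\le\alpha R.$$

Also, $H_i^\nu(t)\ge H_i^{\hat\nu}((1-\alpha)t)$, so the conditional mean of $\min\{A_i(\nu),R\}$ is at most $Y_i/(1-\alpha)$. By (5), $a_i(\nu)\le Y_i/(1-\alpha)^2$. Averaging over $\hat\nu$ with (15) gives $\mathbb E\,a_i(\nu)\le(1+6\alpha)a_i$. For any given weighted sum of these ages, some outcome is at most the mean. This yields the following.

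**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $r\ge1$, and let $\mu$ be a sensing vector.*

*(a) In every network, some sensing vector $\nu$ with $O(\varepsilon^{-3}r\log n)$ sensing nodes has $a_i(\nu)\le(1+\varepsilon)a_i(\mu)$ for all $i\in V(r)$.*

*(b) In every reciprocal network, and for any weights $w_i\ge0$, some sensing vector $\nu$ with $O(\varepsilon^{-3}r)$ sensing nodes has*

$$\sum_{i\in V(r)}w_ia_i(\nu)\le(1+\varepsilon)\sum_{i\in V(r)}w_ia_i(\mu).$$

*The implied constants are absolute.*

### F. Ring, Line and Grid Networks

Let every link have rate $1$ in both directions, and let $\mu$ be uniform. On the line or the ring, apply (4) to an interval of $\lceil\sqrt n\rceil$ nodes containing $i$. This gives $a_i\le2\sqrt n$. Proposition 2 then recovers the conclusion of [7] that $O(\sqrt n)$ sensing nodes give age $O(\sqrt n)$. The bound $O(d+q)$ of [7], for $q$ equal-rate sensing nodes with gaps at most $d$, follows from (3).

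On a torus of fixed dimension $d$, applying (4) to a cube of side about $n^{1/(d+1)}$ gives $a_i=O(n^{1/(d+1)})$, the order found in [5]. By Theorem 1, $O_\varepsilon(n^{1/(d+1)})$ sensing nodes preserve every shifted age within the factor $2+\varepsilon$. The same reasoning applies to any reciprocal network for which an age bound is known.

The ring also shows that the dependence on $r$ is optimal. With $q$ sensing nodes, some node $i$ is at least $(n/q-1)/2$ hops from all of them. Its growth chain adds nodes at rate at most $2$, so $a_i(\nu)\ge(n/q-1)/4$. Take $r=2\sqrt n$, so that $V(r)=\mathcal N$. Keeping all shifted ages at most $cr$, for any $c\ge1$, then requires

$$q\ge\frac{\sqrt n}{9c}=\frac r{18c}.$$

### G. Networks Where the Factor Two Is Necessary

We finally construct reciprocal networks on which few sensing nodes cannot beat the factor $2$, even for the largest age. Given $\varepsilon\in(0,1)$, fix an integer $k\ge2$ with

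$$\Big(1-\frac1k\Big)^2\,\frac{2k-1}{k+2}>2-\varepsilon.\tag{16}$$

For every large $m$, there is a graph $G$ on $[m]$ with two properties:

- (P1) Every set of at most $k$ vertices has at least $2^{-k-1}m$ common neighbors.
- (P2) For every set $X$ of at most $\frac12\log_2m$ vertices, some vertex outside $X$ has no neighbor in $X$.

Indeed, take the random graph with edge probability $1/2$. Property (P1) holds with probability tending to $1$, by the Chernoff and union bounds. Property (P2) fails with probability at most $(m+1)^{\log_2m}(1-m^{-1/2})^{m/2}$, which tends to $0$.

Define a graph $\Gamma$ whose vertices are the words in $[m]^k$ whose distinct letters are pairwise adjacent in $G$. Two words are adjacent if they differ in exactly one position. Write $j^k$ for the constant word with letter $j$. For any word $x$ of $\Gamma$:

- If $j$ is adjacent to all letters of $x$, then $j^k$ is within $k$ steps of $x$, since the letters can be replaced one at a time.
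- If $j$ is neither equal nor adjacent to any letter of $x$, then $j^k$ is at least $2k-1$ steps from $x$. On any route from $x$, the first word containing $j$ has no letter of $x$, so it takes at least $k$ steps to reach. That word contains $j$ only once, so at least $k-1$ more steps are needed.

Let $r\ge(k+2)2^{k+1}$, and put

$$s=\frac r{k+2},\qquad b=\big\lfloor s/2^{k+1}\big\rfloor\ge1,\qquad\ell=k^4m^{k+1}.$$

Replace each edge of $\Gamma$ by a path of $\ell$ links, each of rate $\ell/s$ in both directions. The network consists of $b$ disjoint copies of this graph. Let $\mu$ be uniform on its $bm$ constant words. The length of each path has mean $s$ and variance $s^2/\ell$.

*The age under $\mu$.* Every node $i$ is within mean distance $s$ of some word $x$. Let $J$ consist of the words $j^k$ in the same copy for which $j$ is a common neighbor of the letters of $x$. Each of them is within mean distance $(k+1)s$ of $i$. By (P1), $\mu(J)\ge2^{-k-1}/b\ge1/s$. So (4) gives $a_i\le(k+2)s=r$.

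*The age with few sensing nodes.* Suppose that $\nu$ has at most $b\log_2m/(4k)$ sensing nodes. Some copy contains at most $\log_2m/(4k)$ of them. Each of these lies on a path whose two end words have at most $2k$ letters in total. By (P2), some $j$ is neither equal nor adjacent to any of these letters. Every route from the node $i=j^k$ of that copy to a sensing node must therefore traverse at least $2k-1$ whole paths.

The copy has at most $km^{k+1}$ paths. By Chebyshev's inequality and a union bound, all of them have length at least $(1-1/k)s$ with probability at least

$$1-km^{k+1}\cdot k^2/\ell=1-1/k.$$

Since $A_i(\nu)$ is at least the distance from $i$ to the nearest sensing node, (16) gives

$$a_i(\nu)\ge(1-1/k)^2(2k-1)s>(2-\varepsilon)r.$$

For $m\ge\max\{b,2k^5\}$, the network has $n\le2k^5b\,m^{2k+2}\le m^{2k+4}$ nodes. Also $b\ge r/((k+2)2^{k+2})$. Hence $b\log_2m/(4k)\ge c_\varepsilon r\log n$ for some $c_\varepsilon>0$ depending only on $\varepsilon$. We obtain the following.

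**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $r_\varepsilon$ such that the following holds for every $r\ge r_\varepsilon$. There are reciprocal networks with arbitrarily large $n$, and sensing vectors $\mu$ with $\max_ia_i(\mu)\le r$, such that every sensing vector $\nu$ with at most $c_\varepsilon r\log n$ sensing nodes has $\max_ia_i(\nu)>(2-\varepsilon)r$.*

Thus Theorem 1 fails for every factor below $2$. For each fixed factor strictly between $1$ and $2$, the order $r\log n$ in Theorem 2(a) cannot be lowered.

## IV. Conclusion

We determined the worst-case order of the number of sensing nodes needed to preserve all shifted ages up to $r$ in a reciprocal gossip network with fixed total sensing rate. It is $r$ for every fixed factor above $2$, and $r\log n$ for every fixed factor strictly between $1$ and $2$. The $\sqrt n$ sensing nodes of the ring are one instance of the first regime. The behavior at the factor $2$ itself, and whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$, remain open.
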